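\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\T}{\overline{\mathcal T}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\kl}{kl}

\title{Sharp Excess Risk for Post-Processing of Decision Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A baseline decision policy can be adapted to a chance constraint by switching to a fallback policy whenever a score exceeds a calibrated threshold. Since the fallback sometimes does harm, the loss is not monotone in the threshold, and the calibrated policy may exceed its risk budget. Joshi, Wang, Hassani and Dobriban (2026) bounded the expected excess by $O(\log n/n)$ for atomless scores satisfying a drift condition. We determine the excess risk of the same algorithm. Under their assumptions, we prove an $O(1/n)$ bound whose rate and leading constant are both optimal. We then remove the regularity assumptions: for i.i.d.\ data from any distribution, the excess is $O(1/n)$ at almost every feasible budget. When the relevant scores have no ties, we find the exact first-order term and give a necessary and sufficient condition for the $1/n$ rate at a given budget. At exceptional budgets, every polynomial rate between $1/n$ and $1/\sqrt n$ can occur. The proofs combine an exact formula for the test loss with a distribution-free bound on the point masses of the minimum of the empirical loss curve.
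\end{abstract}

\section{Introduction}\label{sec:intro}

Decision rules that are already in use are often costly to replace. When such a rule fails too often, one can keep it on most inputs and hand the riskiest ones to a fallback, such as a further medical test or a larger model. A score ranks the inputs, and held-out data determine where the handover begins. The user then needs to know whether the resulting policy meets its risk budget $\ep$.

\citet{joshi} formalized this problem and proposed choosing the largest threshold at which a slightly inflated empirical risk is at most $\ep$. If the fallback never fails, the expected risk is at most $\ep$. In general, the fallback fails on some inputs where the baseline succeeds. We call such observations \emph{harmed}. For this case, their main theorem bounds the expected risk by $\ep+O(\log n/n)$, where $n$ is the calibration sample size. It requires an atomless score and a drift condition, under which switching helps on average at almost every score value. Their result leaves open the true order of the excess and the need for these conditions, which they do not verify in their routing experiment.

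This paper settles both questions, with no change to the algorithm. We show that the test loss equals an in-sample loss plus the indicator of one explicit event involving a harmed test point. For distinct values of $\lfloor(n+1)\ep\rfloor$ these events are disjoint, so all budgets share a bounded amount of excess. We then determine how it is shared. Let $H(\ep)$ be, informally, the probability that an observation is of the harmed type and stays with the baseline under the population threshold for budget $\ep$. In the absence of ties, the expected risk is
\[
\frac{\lfloor (n+1)\ep\rfloor+H'(\ep)+o(1)}{n+1}
\]
at every non-trivial budget where the derivative exists. Since $H$ is monotone, the derivative exists almost everywhere, whatever the distribution.

\paragraph{Contributions.}
\begin{itemize}
\item We give an exact formula for the risk under exchangeability (Theorem~\ref{thm:exact}).
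\item Under a condition weaker than that of \citet{joshi}, we prove an explicit $O(1/n)$ bound for every $n$ (Theorem~\ref{thm:ratio}). In their notation, the excess $48\lambda_W^{-2}\log(n+1)/(n+1)$ becomes $(1-\lambda_W)/(2\lambda_W(n+1))$, up to an exponentially small term. This constant is attained.
\item With no drift, smoothness or no-ties assumption, we bound the excess by $O(1/n)$ at almost every feasible budget (Theorem~\ref{thm:all}).
\item We find the exact leading term and characterize the budgets at which each rate $n^{-(1+\alpha)/2}$, $0\le\alpha\le1$, holds (Theorem~\ref{thm:sharp}). Examples show that ``almost every'' cannot be replaced by ``every''.
\end{itemize}

\paragraph{Organization.}
Earlier work is reviewed in Section~\ref{sec:related}. Section~\ref{sec:setup} sets up the problem and states the exact formula, and Section~\ref{sec:main} states the guarantees. Examples and open directions follow in Sections~\ref{sec:examples} and~\ref{sec:discussion}. The appendices contain supporting lemmas and all proofs.

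\section{Related Work}\label{sec:related}

Conformal risk control \citep{crc} extends conformal prediction \citep{vovk} to bounded monotone losses. Learn then Test \citep{ltt} allows non-monotone losses and gives high-probability guarantees. For control in expectation without monotonicity, \citet{aldirawi} prove a sharp worst-case excess of order $\sqrt{\log m/n}$ on a grid of $m$ parameters. \citet{prinster} analyze a first-crossing rule under Lipschitz and stability assumptions. \citet{bai} characterize validity through leave-one-out losses and use this to improve the monotone procedure.

The closest works are \citet{angelopoulos} and \citet{joshi}. The former bounds excess risk by leave-one-out stability. For selective classification, it controls stability by the displacement of the threshold's rank, which it relates to visits of a random walk to a narrow band. The latter adapts rank stability to post-processing and bounds the expected displacement by $O(\log n)$. We take the model and algorithm from \citet{joshi}, and we share with both papers the comparison to thresholds computed on an augmented sample. We evaluate that comparison exactly, which also gives lower bounds.

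Our other tools are classical in origin. Extracting a binomial component to obtain a local limit theorem is in the spirit of \citet{mcdonald}. Controlling a smoothing kernel by the Hardy--Littlewood maximal function is standard in harmonic analysis \citep[Chapter~III]{stein}.

\section{Problem Formulation and Exact Risk Formula}\label{sec:setup}

\subsection{Problem formulation}

Fix a baseline policy $\pi_0:\mathcal X\to\mathcal A$, a fallback policy $\hat\pi_*:\mathcal X\to\mathcal A$, a score $\hat\Delta:\mathcal X\to[0,1]$, a loss $\ell:\mathcal A\times\mathcal Y\to\mathbb R$ and a cutoff $c$. All maps are measurable and are chosen independently of the calibration and test data. For an observation $Z=(X,Y)$, put
\[
U:=\hat\Delta(X),\quad I^0:=\one\{\ell(\pi_0(X),Y)\ge c\},\quad I^s:=\one\{\ell(\hat\pi_*(X),Y)\ge c\},\quad W:=I^0-I^s.
\]
The observation is harmed if $W=-1$. Write $\eta:=\P(W=-1)$ and $\mu_\pm(B):=\P(W=\pm1,\,U\in B)$.

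Thresholds range over $\T:=[0,1]\cup\{\top\}$, where $\top>1$. The policy with threshold $t$ uses $\pi_0$ when $U<t$ and $\hat\pi_*$ otherwise. Its violation loss and risk are
\[
L(Z;t):=I^s+W\one\{U<t\},\qquad R(t):=\E[L(Z;t)].
\]
Each curve $L(Z;\cdot)$ is monotone, but its direction depends on $Z$. Let $p_s:=R(0)$, $p_0:=R(\top)$ and $r_*:=\inf_tR(t)\le p_s$. No threshold meets a budget below $r_*$, and the baseline already meets any budget of at least $p_0$.

Let $n\ge1$ and $N:=n+1$. The calibration data are $Z_1,\dots,Z_n$ and the test point is $Z_N$. Write $L_i(t):=L(Z_i;t)$ and $S_r(t):=\sum_{i\le r}L_i(t)$. Given a budget $\ep\in(0,1)$, Algorithm~1 of \citet{joshi} returns the largest $t\in\{0,\top,U_1,\dots,U_n\}$ with $(S_n(t)+1)/N\le\ep$, or $0$ if there is none. Rounding a threshold up to this grid does not change $S_n$, so the output is
\begin{equation}\label{eq:alg}
\hat\tau=\max\{t\in\T:S_n(t)\le k-1\},\qquad k:=\lfloor N\ep\rfloor,
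\end{equation}
with the convention $\max\varnothing:=0$. Note that $0\le k\le n$ and $|k-n\ep|\le1$. Our object of study is the expected risk
\[
\rho_n(\ep):=\E[L(Z_N;\hat\tau)].
\]

\subsection{Exact risk formula}

For an integer $j$, let $\sigma_j:=\max\{t\in\T:S_N(t)\le j\}$. For a non-empty interval $J\subseteq\T$, define
\[
M_r(J):=\min_{t\in J}S_r(t),\qquad m(J):=\inf_{t\in J}R(t).
\]
When $J=(u,\top]$ with $u\in[0,1]$, we abbreviate these to $M_r(u)$ and $m(u)$. Finally, set
\[
s_j:=\frac1N\E[S_N(\sigma_j)],\qquad d_j:=\P\big(W_N=-1,\ M_n(U_N)=j\big).
\]
Since $S_N(\sigma_j)\le j$ unless $\min_tS_N(t)>j$, we have
\begin{equation}\label{eq:sj}
s_j\le \frac jN+\P\Big(\min_tS_N(t)>j\Big),\qquad j\ge0.
\end{equation}

\begin{theorem}[Exact risk formula]\label{thm:exact}
For every realization of the data, with or without ties,
\begin{equation}\label{eq:path}
L_N(\hat\tau)=\max\{L_N(\sigma_{k-1}),L_N(\sigma_k)\}
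=L_N(\sigma_k)+\one\{W_N=-1,\ M_n(U_N)=k\}.
\end{equation}
If $Z_1,\dots,Z_N$ are exchangeable, then $\rho_n(\ep)=s_k+d_k$, and
\begin{equation}\label{eq:average}
\int_0^1\Big(\rho_n(\ep)-\ep-\P\big(\min_tS_N(t)>N\ep\big)\Big)_+\,d\ep\le\frac{\eta}{N}.
\end{equation}
\end{theorem}

See Appendix~\ref{pf:exact} for the proof. If the fallback never fails, then $\eta=0$ and $S_N(0)=0$, and we recover the known guarantee $\rho_n(\ep)\le\ep$.

\section{Finite-Sample Guarantees and Sharp Rates}\label{sec:main}

From now on, the observations are i.i.d. Independence of the test point gives
\begin{equation}\label{eq:dj}
d_j=\int\P(M_n(u)=j)\,\mu_-(du).
\end{equation}

\subsection{Risk control guarantee with an optimal constant}

Theorem~4.2 of \citet{joshi} assumes that, for some $c_W>0$ and $\beta\ge0$,
\begin{equation}\label{eq:drift}
U\text{ is atomless},\qquad p_s<\ep<p_0,\qquad \E[W\mid U]\ge c_WU^\beta\ \text{ a.s.}
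\end{equation}
They choose $\zeta>0$ with $\P(U<\zeta)\le(\ep-p_s)/8$, set $\lambda_W:=c_W\zeta^\beta$, and prove that $\rho_n(\ep)\le\ep+48\lambda_W^{-2}(\log N)/N$ for all sufficiently large $n$.

Our first guarantee asks only that harm be less frequent than help, by a fixed factor, above some strictly feasible threshold. Its proof is a recursion over the level $j$.

\begin{theorem}[Risk control under a ratio condition]\label{thm:ratio}
Suppose that $\zeta\in[0,1]$ and $\theta\in[0,1)$ satisfy $\kappa:=\ep-R(\zeta)>0$ and $\mu_-(B)\le\theta\mu_+(B)$ for every Borel set $B\subseteq[\zeta,1]$. Then, for every $n\ge1$,
\[
\rho_n(\ep)\le\frac{\lfloor N\ep\rfloor}{N}+\frac{\theta}{(1-\theta)N}+2e^{-2(n\kappa-1)_+^2/n}.
\]
\end{theorem}

\begin{corollary}[Removing the logarithm]\label{cor:drift}
Assume \eqref{eq:drift}, and let $\zeta$ and $\lambda_W$ be chosen as by \citet{joshi}. Then $\kappa:=\ep-R(\zeta)\ge\frac78(\ep-p_s)$ and, for every $n\ge1$,
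\[
\rho_n(\ep)\le\ep+\frac{1-\lambda_W}{2\lambda_W N}+2e^{-2(n\kappa-1)_+^2/n}.
\]
\end{corollary}

Both results are proved in Appendix~\ref{pf:ratio}. Section~\ref{sec:examples} shows that neither coefficient of $1/N$ can be reduced.

\subsection{Risk control guarantee for arbitrary distributions}

The number $m(u)$ is the infimum of the budgets that can be met while keeping the baseline at score $u$. We use it to place each harmed observation on the budget axis. Define the \emph{harm measure} and its distribution function by
\[
\nu(B):=\P\big(W=-1,\ m(U)\in B\big),\qquad H(z):=\nu((-\infty,z]).
\]
The measure $\nu$ has total mass $\eta\le p_s$. Its local mass and its maximal function at $\ep$ are
\[
\omega_\ep(h):=\nu([\ep-h,\ep+h]),\qquad \nu^*(\ep):=\sup_{h>0}\frac{\omega_\ep(h)}{2h}.
\]

By \eqref{eq:dj}, we need to bound the probability that the minimum of the empirical loss curve equals a given integer. The risk curve $R$ may be flat, oscillate or jump, so the location of the minimizer can be very unstable. The next result shows that the value of the minimum is nevertheless spread out like a binomial variable. It is the main technical step.

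\begin{proposition}[Point masses of the minimum]\label{prop:kernel}
There is an absolute constant $C$ with the following property. For every distribution, every non-empty interval $J\subseteq\T$, and all integers $n\ge1$ and $0\le k\le n$,
\[
\P(M_n(J)=k)\le\frac Cw\exp\Big(-\frac{|k-n\,m(J)|}{16w}\Big),\qquad w:=\sqrt{1+\min\{k,n-k\}}.
\]
\end{proposition}

Appendix~\ref{pf:kernel} contains the proof. Inserting this bound into \eqref{eq:dj} shows that $nd_k$ is at most a constant times a kernel average of $\nu$ around $\ep$. This leads to our main guarantee.

\begin{theorem}[Risk control for every distribution]\label{thm:all}
There is an absolute constant $C$ such that the following hold for every distribution.
\begin{enumerate}
\item[(i)] For all $n\ge1$ and $\ep\in(r_*,1)$,
\[
\rho_n(\ep)\le\frac{\lfloor N\ep\rfloor+C\nu^*(\ep)}{N}+e^{-2N(\ep-r_*)^2}.
\]
\item[(ii)] For each $\delta>0$, we have $\nu^*(\ep)\le3\eta/\delta$ outside a set of budgets of Lebesgue measure at most $\delta$, which does not depend on $n$. In particular, $\rho_n(\ep)\le\ep+O(1/n)$ for almost every $\ep\in(r_*,1)$.
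\item[(iii)] At every $\ep\in(r_*,1)$ where $H$ is differentiable, and hence at almost every such $\ep$,
\[
\limsup_{n\to\infty}\big(N\rho_n(\ep)-\lfloor N\ep\rfloor\big)\le H'(\ep).
\]
Moreover, $\int_0^1H'(\ep)\,d\ep\le\eta$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:all} for the proof. The theorem allows tied scores and ranges of scores on which switching is harmful on average. It even allows the fallback itself to exceed the budget.

\subsection{Exact order of the excess risk}

Ties can make the algorithm strictly conservative, so for lower bounds we assume that $\mu_+$ has no atoms. This is weaker than assuming that $U$ is atomless. For instance, the plug-in score of \citet{joshi} is zero exactly where the two policies agree. The resulting atom of $U$ is allowed here, because $W=0$ on it.

\begin{theorem}[Sharp rate and constant]\label{thm:sharp}
Assume that $\mu_+$ is atomless and $r_*<\ep<p_0$.
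\begin{enumerate}
\item[(i)] For each $\alpha\in[0,1]$,
\[
\rho_n(\ep)\le\ep+O\big(n^{-(1+\alpha)/2}\big)\quad\Longleftrightarrow\quad\omega_\ep(h)=O(h^\alpha)\ \text{ as }h\downarrow0.
\]
In particular, the excess is $O(1/n)$ if and only if $\nu^*(\ep)<\infty$.
\item[(ii)] Suppose that $\omega_\ep(h)/(2h^\alpha)\to\Gamma\in[0,\infty)$ as $h\downarrow0$, for some $\alpha\in(0,1]$. With $G$ a standard normal variable,
\[
\rho_n(\ep)=\frac{\lfloor N\ep\rfloor}{N}+\frac{\Gamma\,(\ep(1-\ep))^{(\alpha-1)/2}\,\E|G|^{1+\alpha}+o(1)}{n^{(1+\alpha)/2}}.
\]
In particular, if $H$ is differentiable at $\ep$, then $N\rho_n(\ep)-\lfloor N\ep\rfloor\to H'(\ep)$.
\item[(iii)] If $\nu(\{\ep\})>0$, then $\rho_n(\ep)-\ep=\Theta(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:sharp}.

\begin{remark}[Interpretation of the constant]
Suppose that $U$ has a continuous positive density and that $q_\pm(u):=\P(W=\pm1\mid U=u)$ are continuous. For $\ep\in(r_*,p_0)$, let $\tau^*:=\max\{t:R(t)\le\ep\}$, and suppose that $q_+(\tau^*)>q_-(\tau^*)$. Then $m=R$ near $\tau^*$, and a change of variables gives
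\[
H'(\ep)=\frac{q_-(\tau^*)}{q_+(\tau^*)-q_-(\tau^*)}.
\]
The constant is the probability of harm divided by the net benefit of switching, both evaluated at the population threshold.
\end{remark}

\section{Examples}\label{sec:examples}

Every law of $(U,I^0,I^s)$ arises in the model. Take $X=U$, $Y=(I^0,I^s)$, $c=1$, and two constant policies whose losses are the two coordinates of $Y$. In the examples below, $U$ is uniform on $[0,1]$ and $I^0=I^s=0$ whenever $W=0$, so the functions $q_\pm$ specify the law.

\paragraph{Constant drift.}
Fix $\lambda\in(0,1)$ and let $q_\pm\equiv(1\pm\lambda)/2$ and $\ep=1/2$. Condition \eqref{eq:drift} holds with $\beta=0$ and $c_W=\lambda_W=\lambda$, and the ratio condition holds with $\theta=(1-\lambda)/(1+\lambda)$. Here $m(u)=R(u)=(1-\lambda)/2+\lambda u$, so Theorem~\ref{thm:sharp}(ii) gives
\[
N\rho_n(1/2)-\lfloor N/2\rfloor\longrightarrow\frac{1-\lambda}{2\lambda}=\frac{\theta}{1-\theta}.
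\]
Along even $N$, the constants in Theorem~\ref{thm:ratio} and Corollary~\ref{cor:drift} are therefore attained. If $\lambda<1/3$, the algorithm exceeds its budget for every large $n$.

\paragraph{Drift vanishing at one point.}
Fix $\gamma>0$ and let $q_-\equiv1/4$, $q_+(u)=1/4+|u-1/2|^\gamma/2$ and $\ep=R(1/2)$. Then $R$ is strictly increasing on $[0,1]$ and $|R(u)-\ep|=|u-1/2|^{1+\gamma}/(2+2\gamma)$. Hence $\omega_\ep(h)=\frac12((2+2\gamma)h)^{1/(1+\gamma)}$ for small $h$. By Theorem~\ref{thm:sharp}(ii), the excess is asymptotic to a positive multiple of $n^{-(2+\gamma)/(2+2\gamma)}$. Every exponent in $(1/2,1)$ thus occurs, although switching helps on average at all scores but one.

\paragraph{Drift vanishing on an interval.}
Let $q_-\equiv1/4$, and let $q_+$ equal $1/4$ on $[1/3,2/3]$ and $1/2$ elsewhere. At $\ep=R(1/2)=1/3$, the harm measure has an atom of mass $1/12$. The excess is therefore of order $n^{-1/2}$.

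\section{Discussion}\label{sec:discussion}

The excess risk of threshold post-processing is governed by the mass that the harm measure places near the budget. A finite measure has a finite density at almost every point, which explains why the $1/n$ rate holds at almost every feasible budget. The exceptional budgets depend on the distribution, and our lower bounds concern the algorithm \eqref{eq:alg} only. We have not optimized the absolute constant in Theorem~\ref{thm:all}(i). It would be useful to extend the exact analysis to real-valued losses and to several fallback policies.

\appendix

\section{Additional theoretical components}

The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Binomial estimates}

Let $b(j;r,p)$ be the probability that a $\mathrm{Binom}(r,p)$ variable equals $j$. Let $\kl(q,p)$ be the Kullback--Leibler divergence between Bernoulli laws, and let $\phi_p$ be the density of the centered normal law with variance $p(1-p)$. We use the de Moivre--Laplace local limit theorem in the following form: for each $\delta\in(0,1/2)$,
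\begin{equation}\label{eq:llt}
\sup_{p\in[\delta,1-\delta]}\ \sup_{j\in\mathbb Z}\Big|\sqrt r\,b(j;r,p)-\phi_p\Big(\frac{j-rp}{\sqrt r}\Big)\Big|\longrightarrow0\qquad(r\to\infty).
\end{equation}
See \citet[Chapter~VII]{feller}. The proof by Stirling's formula is uniform in such $p$ when $(j-rp)/\sqrt r$ is bounded, and unimodality handles the remaining $j$.

\begin{lemma}[Binomial point masses]\label{lem:binom}
Let $0\le j\le r$ be integers and $p\in[0,1]$. Put $g:=\min\{j,r-j\}$ and $x:=|j-rp|$, and let $w\ge\sqrt{1+g}$. Then
\[
b(j;r,p)\le\frac{C}{\sqrt{1+g}}\,e^{-x/(2w)}.
\]
If $r\ge1$, then also $r\kl(j/r,p)\ge(x/w-1)/2$.
\end{lemma}

See Appendix~\ref{pf:binom} for the proof.

\subsection{A binomial mixture for the minimum}

Let $V(t):=\P(W\ne0,\,U<t)$. For $t\le t'$,
\begin{equation}\label{eq:var}
V(t')-V(t)=\P\big(L(Z;t)\ne L(Z;t')\big)\le\min\{R(t)+R(t'),\ 2-R(t)-R(t')\}.
\end{equation}
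The inequality holds because two unequal binary values include both a one and a zero.

Call an observation \emph{active} on an interval $J$ if its loss curve is not constant on $J$, and let $v(J)$ be the probability of this event. Since each curve is monotone, continuity of measure gives
\begin{equation}\label{eq:active}
v(J)=\sup_{t,t'\in J}|V(t')-V(t)|.
\end{equation}

\begin{lemma}[Mixture representation]\label{lem:mixture}
Let $J$ be a non-empty interval with $v:=v(J)<1$. Let $p_J$ be the conditional probability that $L(Z;\cdot)\equiv1$ on $J$, given that $Z$ is inactive. Let $K\sim\mathrm{Binom}(n,v)$ be the number of active observations among $Z_1,\dots,Z_n$, and put
\[
Q:=\min_{t\in J}\sum_{i\le n,\ Z_i\text{ active}}L_i(t)\in[0,K],\qquad \xi:=Q+(n-K)p_J-n\,m(J).
\]
Then $|p_J-m(J)|\le v$, and for every integer $k$,
\begin{equation}\label{eq:mixture}
\P(M_n(J)=k)=\E\big[b(k-Q;\,n-K,\,p_J)\big].
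\end{equation}
Moreover, $\E e^{\lambda|\xi|}\le3e^{16nv\lambda^2}$ for $0\le\lambda\le1/4$, and $\E|\xi|\le9\sqrt{1+nv}$.
\end{lemma}

See Appendix~\ref{pf:mixture} for the proof. In \eqref{eq:mixture}, the argument $k-Q$ exceeds the binomial mean by $k-n\,m(J)-\xi$.

\subsection{Local limits for the minimum}

\begin{lemma}[Local limit and local lower bound]\label{lem:local}
Fix a distribution and $\ep\in(0,1)$, and let $k=\lfloor N\ep\rfloor$. For $u\in[0,1]$, define
\[
g_n(u):=\sqrt n\,\P(M_n(u)=k),\qquad x_n(u):=\sqrt n\,(\ep-m(u)).
\]
\begin{enumerate}
\item[(i)] If $\nu(\{\ep\})=0$, then for each $B<\infty$ we have $g_n(u)-\phi_\ep(x_n(u))\to0$, uniformly over $u$ with $|x_n(u)|\le B$.
\item[(ii)] If $r_*<\ep<p_0$, there is $c_1>0$ such that, for all large $n$, $g_n(u)\ge c_1$ whenever $|x_n(u)|\le1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Asymptotics of $d_k$]\label{lem:limit}
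Fix a distribution and $\ep\in(0,1)$, and let $k=\lfloor N\ep\rfloor$. If $\omega_\ep(h)/(2h^\alpha)\to\Gamma\in[0,\infty)$ as $h\downarrow0$, for some $\alpha\in(0,1]$, then
\[
n^{(1+\alpha)/2}d_k\longrightarrow\Gamma\,(\ep(1-\ep))^{(\alpha-1)/2}\,\E|G|^{1+\alpha}.
\]
\end{lemma}

Both lemmas allow ties. They are proved in Appendices~\ref{pf:local} and~\ref{pf:limit}.

\section{Proofs}

\subsection{Proof of the exact risk formula}\label{pf:exact}
\begin{proof}
Let $F:=\{t:S_n(t)\le k-1\}$. Since $S_N=S_n+L_N$ and $L_N$ is binary,
\[
\{t:S_N(t)\le k-1\}\subseteq F\subseteq\{t:S_N(t)\le k\}.
\]
Thus $\sigma_{k-1}\le\hat\tau\le\sigma_k$, also when some of these sets are empty. As $L_N$ is monotone in one direction or the other, $L_N(\hat\tau)\le\max\{L_N(\sigma_{k-1}),L_N(\sigma_k)\}$.

For the reverse inequality, suppose that $L_N(\hat\tau)=0$. Either $F$ is empty and $\hat\tau=0$, or $S_N(\hat\tau)=S_n(\hat\tau)\le k-1$. In both cases $\hat\tau\le\sigma_{k-1}$, so $\hat\tau=\sigma_{k-1}$ and $L_N(\sigma_{k-1})=0$. If we had $L_N(\sigma_k)=1$, then $\sigma_k>\hat\tau\ge0$, so $S_N(\sigma_k)\le k$ and $S_n(\sigma_k)\le k-1$. This contradicts the maximality of $\hat\tau$. The first equality in \eqref{eq:path} follows.

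The maximum in \eqref{eq:path} exceeds $L_N(\sigma_k)$ exactly when $W_N=-1$ and $\sigma_{k-1}\le U_N<\sigma_k$. For $u\in[0,1]$ and any integer $j$, we have $u<\sigma_j$ if and only if $M_N(u)\le j$. Also $M_N(U_N)=M_n(U_N)+I^0_N$, because $L_N(t)=I_N^0$ for all $t>U_N$. Hence
\begin{equation}\label{eq:band}
\sigma_{j-1}\le U_N<\sigma_j\quad\Longleftrightarrow\quad M_n(U_N)+I_N^0=j.
\end{equation}
Since $W_N=-1$ forces $I_N^0=0$, this proves the second equality.

The threshold $\sigma_j$ is a symmetric function of $Z_1,\dots,Z_N$. Under exchangeability, it follows that $\E[L_N(\sigma_j)]=s_j$, and so $\rho_n(\ep)=s_k+d_k$. By \eqref{eq:sj}, the integrand in \eqref{eq:average} is at most $d_{\lfloor N\ep\rfloor}$. The integral of this bound is $N^{-1}\sum_{j=0}^nd_j=\eta/N$.
\end{proof}

\subsection{Proof of risk control under the ratio condition}\label{pf:ratio}
\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
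For $j\ge0$, put
\[
y_j:=s_j+d_j,\qquad a_j:=\int\P(M_n(u)=j)\,\mu_+(du),\qquad e_j:=\int_{[0,\zeta)}\P(M_n(u)=j)\,\mu_-(du).
\]
By \eqref{eq:band},
\[
L_N(\sigma_{j+1})-L_N(\sigma_j)=W_N\one\{M_n(U_N)+I_N^0=j+1\}.
\]
Here $I_N^0=1$ when $W_N=1$, and $I_N^0=0$ when $W_N=-1$. Taking expectations gives $s_{j+1}-s_j=a_j-d_{j+1}$, that is, $a_j=y_{j+1}-s_j$. The ratio condition and \eqref{eq:dj} give $d_j\le\theta a_j+e_j$. Therefore
\[
y_j\le(1-\theta)s_j+\theta y_{j+1}+e_j.
\]
The sequence $(y_j)$ is bounded and $\theta<1$, so iteration yields
\begin{equation}\label{eq:geometric}
\rho_n(\ep)=y_k\le(1-\theta)\sum_{i\ge0}\theta^is_{k+i}+\sum_{j\ge k}e_j.
\end{equation}

Let $\psi:=\P(S_n(\zeta)\ge k)$. For $u<\zeta$ we have $M_n(u)\le S_n(\zeta)$, so $\sum_{j\ge k}e_j\le\psi$. For $j\ge k$, the event $\min_tS_N(t)>j$ implies $S_n(\zeta)\ge k$, so \eqref{eq:sj} gives $s_j\le j/N+\psi$. Substituting into \eqref{eq:geometric},
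\[
\rho_n(\ep)\le\frac1N\Big(k+\frac{\theta}{1-\theta}\Big)+2\psi.
\]
Finally, $k-nR(\zeta)\ge n\kappa-1$, and Hoeffding's inequality gives $\psi\le e^{-2(n\kappa-1)_+^2/n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:drift}]
We have $R(\zeta)\le p_s+\P(U<\zeta)$, which gives the bound on $\kappa$. Since $\P(U\ge\zeta)>0$ and $W\le1$, both $\zeta$ and $\lambda_W$ lie in $(0,1]$. For Borel $B\subseteq[\zeta,1]$,
\[
\mu_+(B)-\mu_-(B)\ge\lambda_W\P(U\in B)\ge\lambda_W\big(\mu_+(B)+\mu_-(B)\big).
\]
So Theorem~\ref{thm:ratio} applies with $\theta=(1-\lambda_W)/(1+\lambda_W)$, for which $\theta/(1-\theta)=(1-\lambda_W)/(2\lambda_W)$.
\end{proof}

\subsection{Proof of the point-mass bound}\label{pf:kernel}
\begin{proof}
\emph{(a) Intervals with few active observations.}
Suppose first that $nv(J)\le w^2/4$. Since $w^2\le1+n/2$, we have $v(J)<1$, and Lemma~\ref{lem:mixture} applies. Put $x:=k-n\,m(J)$. The binomial probability in \eqref{eq:mixture} vanishes unless $0\le k-Q\le n-K$. In that case, $g:=\min\{k-Q,\ n-k-(K-Q)\}$ satisfies
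\[
\max\{1,w^2-K\}\le1+g\le w^2,
\]
because $0\le Q\le K$. Lemma~\ref{lem:binom} and the inequality $|x-\xi|/2\ge(|x|-|\xi|)/8$ give
\[
b(k-Q;n-K,p_J)\le C\,e^{-|x|/(8w)}\,\frac{e^{|\xi|/(8w)}}{\sqrt{\max\{1,w^2-K\}}}.
\]
The mean and variance of $K$ are at most $w^2/4$. Chebyshev's inequality gives $\P(K>w^2/2)\le4/w^2$, so $\E[1/\max\{1,w^2-K\}]\le6/w^2$. Lemma~\ref{lem:mixture} gives $\E e^{|\xi|/(4w)}\le3e^{1/4}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:short}
\P(M_n(J)=k)\le\frac Cw\,e^{-|k-n\,m(J)|/(8w)}.
\end{equation}

\emph{(b) Partitioning a general interval.}
For integers $l\ge0$, let
\[
J_l:=\{t\in J:\ l\le4nV(t)/w^2<l+1\},
\]
and discard the empty sets. Since $V$ is non-decreasing and bounded, this is a finite partition of $J$ into intervals. By \eqref{eq:active}, each piece satisfies the hypothesis of (a). Put $x_l:=|k-n\,m(J_l)|$.

We claim that for each integer $i\ge1$, at most $18i$ pieces have $x_l<iw$. Given two such pieces $J_l$ and $J_{l'}$, choose $t\in J_l$ and $t'\in J_{l'}$ such that both $nR(t)$ and $nR(t')$ are within $iw$ of $k$. By \eqref{eq:var},
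\[
n|V(t')-V(t)|\le2\big(\min\{k,n-k\}+iw\big)\le4iw^2.
\]
Hence $|l-l'|\le16i+1$, which proves the claim. Consequently,
\[
\sum_le^{-x_l/(16w)}\le\sum_{i\ge1}18i\,e^{-(i-1)/16}\le C.
\]
If $M_n(J)=k$, then $M_n(J_l)=k$ for some $l$. A union bound and \eqref{eq:short} give
\begin{equation}\label{eq:union}
\P(M_n(J)=k)\le\frac Cw\sum_le^{-x_l/(8w)}\le\frac Cw\,e^{-\min_lx_l/(16w)}\le\frac Cw.
\end{equation}
If $n\,m(J)\ge k$, then every $x_l$ is at least $n\,m(J)-k$, and the proposition follows.

\emph{(c) The case $n\,m(J)<k$.}
Take any $t\in J$ with $nR(t)<k$. For $\lambda\ge0$, let $\Lambda:=\E e^{\lambda L(Z;t)}$. Under $\P_\lambda$, let the observations be i.i.d.\ with density $e^{\lambda L(z;t)}/\Lambda$ relative to their original law. On the event $\{M_n(J)=k\}$ we have $S_n(t)\ge k$. The bound $C/w$ in \eqref{eq:union} holds for every distribution, including the tilted one, so
\[
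\P(M_n(J)=k)\le e^{-\lambda k}\Lambda^n\,\P_\lambda(M_n(J)=k)\le\frac Cw\,e^{-\lambda k}\Lambda^n.
\]
The infimum of $e^{-\lambda k}\Lambda^n$ over $\lambda\ge0$ is the Chernoff bound $e^{-n\kl(k/n,R(t))}$. By Lemma~\ref{lem:binom}, this is at most $e^{1/2}e^{-(k-nR(t))/(2w)}$. Letting $R(t)$ approach $m(J)$ completes the proof.
\end{proof}

\subsection{Proof of risk control for every distribution}\label{pf:all}
\begin{proof}
For each $t$ with $R(t)<\ep$, Hoeffding's inequality gives $\P(S_N(t)>k)\le e^{-2N(\ep-R(t))^2}$, since $k+1>N\ep$. Letting $R(t)$ approach $r_*$,
\begin{equation}\label{eq:infeasible}
\P\Big(\min_tS_N(t)>k\Big)\le e^{-2N(\ep-r_*)^2}.
\end{equation}
Theorem~\ref{thm:exact} and \eqref{eq:sj} now give
\begin{equation}\label{eq:upper}
\rho_n(\ep)\le\frac kN+d_k+e^{-2N(\ep-r_*)^2}.
\end{equation}
By \eqref{eq:dj}, Proposition~\ref{prop:kernel}, the bound $|k-n\ep|\le1\le w$, and Fubini's theorem,
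\begin{equation}\label{eq:smooth}
d_k\le\frac Cw\int e^{-n|z-\ep|/(16w)}\,\nu(dz)=\frac Cw\int_0^\infty\omega_\ep\Big(\frac{16wy}{n}\Big)e^{-y}\,dy.
\end{equation}
Since $\omega_\ep(h)\le2h\nu^*(\ep)$, the right side is at most $32C\nu^*(\ep)/n$. As $N\le2n$, this proves (i).

The Hardy--Littlewood inequality for a finite measure on the line \citep[Theorem~7.4]{rudin} states that $\{\nu^*>a\}$ has Lebesgue measure at most $3\nu(\mathbb R)/a$ for every $a>0$. Taking $a=3\eta/\delta$ proves (ii); the case $\eta=0$ is trivial.

By Lebesgue's theorem on monotone functions, $H$ is differentiable almost everywhere and $\int_0^1H'\le\eta$. At a point of differentiability, $\omega_\ep(h)/(2h)\to H'(\ep)$. Lemma~\ref{lem:limit} with $\alpha=1$ gives $Nd_k\to H'(\ep)$, and (iii) follows from \eqref{eq:upper}.
\end{proof}

\subsection{Proof of the sharp rate theorem}\label{pf:sharp}
\begin{proof}
Since $\mu_+$ is atomless, the observations with $W_i=1$ have distinct scores almost surely. Every upward jump of $S_N$ then has size one. On the event $\{\min_tS_N(t)\le k<S_N(\top)\}$, the curve $S_N$ is at most $k$ at $\sigma_k$ and exceeds $k$ immediately afterwards, so $S_N(\sigma_k)=k$. By \eqref{eq:infeasible} and Hoeffding's inequality for $S_N(\top)$, Theorem~\ref{thm:exact} yields
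\begin{equation}\label{eq:twosided}
\Big|\rho_n(\ep)-\frac kN-d_k\Big|\le e^{-2N(\ep-r_*)^2}+e^{-2N(p_0-\ep)^2}.
\end{equation}
Part (ii) follows from this and Lemma~\ref{lem:limit}.

For (i), note that $n\ep(1-\ep)\le w^2\le N$. If $\omega_\ep(h)=O(h^\alpha)$ near zero, then $\omega_\ep(h)/h^\alpha$ is bounded on $(0,\infty)$, as $\omega_\ep\le1$. Then \eqref{eq:smooth} gives $d_k=O(w^{\alpha-1}n^{-\alpha})=O(n^{-(1+\alpha)/2})$, and \eqref{eq:upper} gives the risk bound.

Conversely, \eqref{eq:dj} and Lemma~\ref{lem:local}(ii) give, for all large $n$,
\begin{equation}\label{eq:lower}
d_k\ge c_1n^{-1/2}\,\omega_\ep(n^{-1/2}).
\end{equation}
Suppose that $\rho_n(\ep)\le\ep+O(n^{-(1+\alpha)/2})$. Since $\ep-k/N<1/N$ and $\alpha\le1$, \eqref{eq:twosided} gives $d_k=O(n^{-(1+\alpha)/2})$. Hence $\omega_\ep(n^{-1/2})=O(n^{-\alpha/2})$. Because $\omega_\ep$ is non-decreasing, this implies $\omega_\ep(h)=O(h^\alpha)$.

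In (iii), the upper bound is the case $\alpha=0$ of (i). The lower bound follows from \eqref{eq:twosided}, \eqref{eq:lower} and $\omega_\ep\ge\nu(\{\ep\})$.
\end{proof}

\subsection{Proof of the binomial lemma}\label{pf:binom}
\begin{proof}
The case $r=0$ is trivial. Let $r\ge1$ and $q:=j/r$. We may assume $0<p<1$, as the endpoints follow by taking limits. We have
\[
\kl(q,p)=\int_p^q\frac{q-y}{y(1-y)}\,dy.
\]
For $y$ between $p$ and $q$, $y(1-y)\le\min\{y,1-y\}\le(g+x)/r$. Put $z:=x/w$, so that $g+x\le w^2(1+z)$. For $x>0$ we obtain
\[
r\kl(q,p)\ge\frac{x^2}{2(g+x)}\ge\frac{z^2}{2(1+z)}\ge\frac{z-1}{2},
\]
and the resulting bound is trivial for $x=0$. Next, $b(j;r,p)=b(j;r,q)\,e^{-r\kl(q,p)}$. If $g\ge1$, Stirling's formula gives $b(j;r,q)\le C\sqrt{r/(j(r-j))}\le C\sqrt{2/g}$. If $g=0$, then $b(j;r,q)=1$. Combining these bounds proves the lemma.
\end{proof}

\subsection{Proof of the mixture representation}\label{pf:mixture}
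\begin{proof}
Condition on the set of active indices and on the active observations. The other $n-K$ loss curves are constant on $J$, with independent Bernoulli$(p_J)$ values. The variable $M_n(J)$ is $Q$ plus their sum, which proves \eqref{eq:mixture}.

For $t\in J$, let $f_t(Z):=\one\{Z\text{ active}\}(L(Z;t)-p_J)$. Then $\E f_t(Z)=R(t)-p_J$ and $|\E f_t(Z)|\le v$, so $|p_J-m(J)|\le v$. Also,
\[
\xi=\min_{t\in J}\sum_{i\le n}f_t(Z_i)-\inf_{t\in J}n\,\E f_t(Z),
\qquad\text{so}\qquad
|\xi|\le\sup_{t\in J}\Big|\sum_{i\le n}\big(f_t(Z_i)-\E f_t(Z)\big)\Big|.
\]
By left-continuity in $t$, the supremum may be restricted to a fixed countable set. Let $\chi_i$ be independent random signs. The symmetrization inequality for convex non-decreasing functions \citep[Lemma~2.3.1]{vdvw} gives
\[
\E e^{\lambda|\xi|}\le\E\exp\Big(2\lambda\sup_{t\in J}\Big|\sum_{i\le n}\chi_if_t(Z_i)\Big|\Big)\le\E e^{2\lambda(T_1+T_2)}.
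\]
Here $T_1:=|\sum_{i\text{ active}}\chi_i(I_i^s-p_J)|$, and $T_2$ is the largest absolute partial sum of the variables $\chi_iW_i$, taken over the active indices in order of increasing score. Ties are ordered by index.

Given the data, each sum has $K$ independent symmetric terms bounded by one. The inequality $\cosh y\le e^{y^2/2}$ gives $\E_\chi e^{4\lambda T_1}\le2e^{8\lambda^2K}$. By L\'evy's inequality, the tail of $T_2$ is at most twice that of the absolute value of the full sum, so $\E_\chi e^{4\lambda T_2}\le4e^{8\lambda^2K}$. By the Cauchy--Schwarz inequality, for $0\le\lambda\le1/4$,
\[
\E e^{\lambda|\xi|}\le3\,\E e^{8\lambda^2K}\le3\exp\big(nv(e^{8\lambda^2}-1)\big)\le3e^{16nv\lambda^2}.
\]
Taking $\lambda=1/(4\sqrt{1+nv})$ and applying Jensen's inequality gives $\E|\xi|\le(1+\log3)/\lambda\le9\sqrt{1+nv}$.
\end{proof}

\subsection{Proof of the local limit lemma}\label{pf:local}
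\begin{proof}
Consider $u$ with $|x_n(u)|\le B$, where $B=1$ in part (ii). All estimates below are uniform over these $u$. Put $h_n:=n^{-1/4}$, and take $n$ so large that $B/\sqrt n<h_n$. Then $|m(u)-\ep|<h_n$.

\emph{(a) Localization.}
The set $E:=\{t>u:R(t)<\ep+h_n\}$ is non-empty. Let $J$ be the smallest interval containing it. Then $J\subseteq(u,\top]$ and $m(J)=m(u)$. The set $(u,\top]\setminus J$ consists of at most two intervals $J'$, each with $m(J')\ge\ep+h_n$. Summing Proposition~\ref{prop:kernel} over the levels $0,\dots,k$, and using $1\le w\le\sqrt N$ at each level, gives
\[
\P(M_n(J')\le k)\le CN\exp\Big(-\frac{n^{3/4}-1}{16\sqrt N}\Big)=o(n^{-1/2}).
\]
Outside these events, $M_n(u)=k$ if and only if $M_n(J)=k$. Thus
\begin{equation}\label{eq:localized}
g_n(u)=\sqrt n\,\P(M_n(J)=k)+o(1).
\end{equation}
In both parts we verify that $v(J)<1$ and apply Lemma~\ref{lem:mixture} to $J$. For $K<n$, the normalized argument of the binomial probability in \eqref{eq:mixture} is
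\begin{equation}\label{eq:normalized}
\frac{k-Q-(n-K)p_J}{\sqrt{n-K}}=\frac{\sqrt n\,x_n(u)+(k-n\ep)-\xi}{\sqrt{n-K}}.
\end{equation}

\emph{(b) Proof of (i).}
Let $t<t'$ belong to $E$. Every score $z\in[t,t')$ satisfies
\[
\ep-h_n<m(u)\le m(z)\le R(t')<\ep+h_n.
\]
Hence $\mu_-([t,t'))\le\omega_\ep(h_n)$. Since also $R(t)\ge m(u)>\ep-h_n$,
\[
V(t')-V(t)=2\mu_-([t,t'))+R(t')-R(t)\le2\omega_\ep(h_n)+2h_n.
\]
As $\nu(\{\ep\})=0$, \eqref{eq:active} gives $v(J)\to0$.

Lemma~\ref{lem:mixture} now shows that $p_J\to\ep$, and that $K/n\to0$ and $\xi/\sqrt n\to0$ in probability. So \eqref{eq:normalized} differs from $x_n(u)$ by a term tending to zero in probability. By \eqref{eq:llt}, the variables $\sqrt n\,b(k-Q;n-K,p_J)\one\{K\le n/2\}$ are uniformly bounded for large $n$, and their difference from $\phi_\ep(x_n(u))$ tends to zero in probability. Chebyshev's inequality gives $\sqrt n\,\P(K>n/2)\to0$. Taking expectations and using \eqref{eq:mixture} and \eqref{eq:localized} proves (i).

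\emph{(c) Proof of (ii).}
Fix $t_0$ with $R(t_0)<\ep$, put $\delta:=\frac12\min\{\ep-R(t_0),\,p_0-\ep\}$, and take $n$ so large that $h_n\le\delta$. Since $m(u)>\ep-\delta>R(t_0)$, we have $t_0\le u$.

Let $t\le t'$ belong to $E$. The event $\{L(Z;t_0)=0,\ L(Z;t)=1\}$ has probability at least $R(t)-R(t_0)\ge\delta$. By monotonicity of each curve, it forces $L(Z;\cdot)\equiv1$ on $[t,t']$. Similarly, $\{L(Z;t')=0,\ L(Z;\top)=1\}$ has probability at least $p_0-R(t')\ge\delta$ and forces $L(Z;\cdot)\equiv0$ on $[t,t']$. Letting $[t,t']$ increase to $J$, we see that the curve is identically one on $J$ with probability at least $\delta$, and likewise for zero. Thus $1-v(J)\ge2\delta$ and $p_J\in[\delta,1-\delta]$.

By Chebyshev's inequality, $\P(n-K<\delta n)\le1/4$ for large $n$. By Lemma~\ref{lem:mixture} and Markov's inequality, $\P(|\xi|>36\sqrt N)\le1/4$. With probability at least $1/2$, neither event occurs. In that case \eqref{eq:normalized} is bounded in absolute value by a constant depending only on $\delta$. By \eqref{eq:llt}, $\sqrt n\,b(k-Q;n-K,p_J)$ is then bounded below by a positive constant for large $n$. Equations \eqref{eq:mixture} and \eqref{eq:localized} give (ii).
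\end{proof}

\subsection{Proof of the asymptotics lemma}\label{pf:limit}
\begin{proof}
The hypothesis implies that $\nu(\{\ep\})=0$ and that $A:=\sup_{h>0}\omega_\ep(h)/h^\alpha$ is finite. For $y\ge0$, define
\[
F_n(y):=n^{\alpha/2}\mu_-\big(\{u:|x_n(u)|\le y\}\big)=n^{\alpha/2}\omega_\ep(y/\sqrt n).
\]
Then $F_n(y)\le Ay^\alpha$ and $F_n(y)\to2\Gamma y^\alpha$.

Since $n\ep(1-\ep)\le w^2\le N$, Proposition~\ref{prop:kernel} gives $g_n(u)\le c_2e^{-2c_3|x_n(u)|}$ for positive constants $c_2,c_3$ depending only on $\ep$. The density $\phi_\ep$ obeys a bound of the same form. Using these bounds for large $|x_n(u)|$, and Lemma~\ref{lem:local}(i) for bounded $|x_n(u)|$, we obtain numbers $\delta_n\to0$ such that
\[
|g_n(u)-\phi_\ep(x_n(u))|\le\delta_n\,e^{-c_3|x_n(u)|}\qquad\text{for all }u\in[0,1].
\]
The integral $\int e^{-c_3y}\,dF_n(y)=c_3\int_0^\infty F_n(y)e^{-c_3y}\,dy$ is bounded in $n$. Therefore, by \eqref{eq:dj} and integration by parts,
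\[
n^{(1+\alpha)/2}d_k=n^{\alpha/2}\!\int g_n\,d\mu_-=\int\phi_\ep(y)\,dF_n(y)+o(1)=\int_0^\infty F_n(y)\,\frac{y\,\phi_\ep(y)}{\ep(1-\ep)}\,dy+o(1).
\]
By dominated convergence, the limit is
\[
\frac{2\Gamma}{\ep(1-\ep)}\int_0^\infty y^{1+\alpha}\phi_\ep(y)\,dy=\Gamma\,(\ep(1-\ep))^{(\alpha-1)/2}\,\E|G|^{1+\alpha}.\qedhere
\]
\end{proof}

\end{document}
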